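# The Price of Independence in Wasserstein Distributionally Robust Mean Square Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein distributionally robust mean square error estimation, a statistician faces an adversary who picks independent signal and noise distributions from two Wasserstein balls. For normal nominal distributions this game can be solved, up to a factor of two, by convex optimization. We study general nominal distributions. For empirical distributions, and already in the scalar model $y=x+w$, we prove that it is NP-hard to approximate the minimax risk within any constant factor, or to evaluate any estimator that attains it within a constant factor. The duality gap can grow polynomially with the sample size. Without the independence constraint, a second-order cone program gives a constant-factor approximation. Normal nominal noise removes neither obstruction if the observation matrix is ill-conditioned. For well-conditioned models, in contrast, we construct an approximate Nash equilibrium from a power posterior. This construction has a dimension-free guarantee for every prior, at all noise levels outside a set of small logarithmic measure.

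## 1. Introduction

Suppose that a signal $x\in\mathbb R^n$ must be recovered from an observation
$$y=Hx+w,$$
where $H\in\mathbb R^{m\times n}$ is known and the noise $w$ is independent of $x$. An estimator is a Borel function $\psi:\mathbb R^m\to\mathbb R^n$. Its risk under a joint distribution $\mathbb Q$ of $(x,w)$ is $\mathcal R(\psi,\mathbb Q)=\mathbb E_{\mathbb Q}\|x-\psi(y)\|^2$. A Bayesian statistician minimizes this risk under a nominal distribution $\widehat{\mathbb P}_x\times\widehat{\mathbb P}_w$, which we assume to have finite second moments. Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani [14] proposed to let nature perturb each factor in type-2 Wasserstein distance while preserving independence.

**Definition 1.1 (Ambiguity sets).** Let $(\hat x,\hat w)\sim\widehat{\mathbb P}_x\times\widehat{\mathbb P}_w$. The *coupled ambiguity set* $\mathbb C$ contains the distributions of all pairs $(x,w)=(\hat x+\delta,\hat w+\eta)$ with $\mathbb E\|\delta\|^2\le\rho_x^2$ and $\mathbb E\|\eta\|^2\le\rho_w^2$. The *Wasserstein ambiguity set* $\mathbb B\subseteq\mathbb C$ is obtained by also requiring $(\hat x,\delta)$ to be independent of $(\hat w,\eta)$.

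Thus $\mathbb B$ consists of the products of members of two Wasserstein balls, as in [14]. The dual, primal and coupled values are
$$J_D=\sup_{\mathbb Q\in\mathbb B}\inf_\psi\mathcal R(\psi,\mathbb Q)\ \le\ J_P=\inf_\psi\sup_{\mathbb Q\in\mathbb B}\mathcal R(\psi,\mathbb Q)\ \le\ J_C=\inf_\psi\sup_{\mathbb Q\in\mathbb C}\mathcal R(\psi,\mathbb Q).$$
An estimator $\psi^\star$ and a distribution $\mathbb Q^\star\in\mathbb B$ form a *$K$-approximate Nash equilibrium* if
$$\sup_{\mathbb Q\in\mathbb B}\mathcal R(\psi^\star,\mathbb Q)\le K\inf_\psi\mathcal R(\psi,\mathbb Q^\star).$$
Such a pair exists only if $J_P\le KJ_D$.

Although $\mathbb B$ is non-convex, [14] derives an affine estimator and a normal least favorable prior from a single convex program when the nominal distributions are normal. This pair is an exact equilibrium if nature must keep the nominal means. With free means, the equality $J_P=J_D$ asserted in [14] can fail. For $y=x+w$, nominal point masses at $0$ and unit radii, one has $J_D=1/2$, whereas the indistinguishable outcomes $(x,w)=\pm(1,-1)$ give $J_P\ge1$. Schöbi et al. [16] observed this effect in linear quadratic control. Here it costs at most a factor of two, because the error of an affine estimator is the sum of a signal term and a noise term. Our proofs do not use these facts.

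Wasserstein ambiguity sets owe much of their popularity to their tractability around *empirical* distributions [12], and priors of practical interest are rarely normal. We therefore ask whether tractability and equilibrium are properties of the model or of the normal distribution. Our contributions are as follows.

1. We embed arbitrary two-prover games into the scalar model $y=x+w$ with empirical nominal distributions. Consequently, unless $\mathrm P=\mathrm{NP}$, neither $J_P$, nor $J_D$, nor a minimax estimator admits a constant-factor approximation in polynomial time (Theorem 3.3). The coupled problem does admit one (Proposition 3.5).
2. In the same model, $J_P/J_D$ can grow polynomially with the sample size, even if nature must keep the nominal means (Theorem 3.1 and Remark 3.4).
3. For general $H$, both obstructions persist under white normal nominal noise (Theorems 4.1 and 4.2).
4. If the nominal noise is strongly log-concave and the model is well-conditioned, then *every* prior admits an explicit approximate equilibrium with a dimension-free factor, at all noise levels outside a set of small logarithmic measure (Theorem 5.3). For the coupled problem no noise level needs to be excluded (Theorem 5.4).

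We do not know whether the exceptional noise levels in contribution 4 are needed to bound $J_P/J_D$. No constants have been optimized.

The closest earlier work is [14] and its predecessor [17], which uses a single Wasserstein ball. Extensions to control also assume normal or elliptical nominal distributions [16, 18]. In [18] it is shown that computing a conditional mean can be #P-hard for non-normal noise. Our hardness has a different source, since the nominal Bayesian estimator of an empirical instance is a finite sum. Product-structured Wasserstein sets and their convex relaxations are studied in [3, 8].

Power posteriors are a standard response to misspecification [2, 11], and their risk under normal noise has been bounded by entropic complexities of the prior [9, 13]. Wasserstein robustness of posterior sampling in compressed sensing is established in [7]. To our knowledge, these works do not compare the resulting risk with the Wasserstein minimax risk of the given prior.

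Section 2 develops the embedding, and Section 3 derives its consequences. Section 4 treats normal noise with general observation matrices. Section 5 constructs approximate equilibria.

**Notation.** We write $[k]=\{1,\dots,k\}$. The Euclidean norm is $\|\cdot\|$, and $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$ for a random vector $\xi$. The standard basis vectors are $e_1,e_2,\dots$. To *thin* a perturbation with probability $p$ means to multiply it by an independent Bernoulli$(p)$ variable, which multiplies its second moment by $p$.

## 2. Two-Prover Games as Scalar Estimation Problems

A *scalar instance* has $n=m=1$ and $H=1$, a common rational radius $\rho_x=\rho_w=\rho$, and nominal distributions that are the empirical distributions of two lists of $N$ integers.

**Definition 2.1 (Two-prover game).** A game $G$ consists of vertex sets $V,V'$ of equal size $k$, a non-empty edge set $E\subseteq V\times V'$, a finite alphabet $\Sigma$, and a set $T$ of accepted tuples $t=(i,j,a,b)$ with $(i,j)\in E$ and $a,b\in\Sigma$. A labeling $(a_i)_{i\in V},(b_j)_{j\in V'}$ *selects* $t$ if $(a_i,b_j)=(a,b)$. The value $\operatorname{val}(G)$ is the maximum number of selected tuples divided by $|E|$.

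Given a capacity $c\in(0,1]$, the *score* of a random labeling is
$$\frac1{|E|}\sum_{t\in T}\min\{c,\Pr(t\text{ is selected})\}.$$
We denote by $\operatorname{sh}_c(G)$ the largest score, and by $\operatorname{ind}_c(G)$ the largest score for which $(a_i)$ is independent of $(b_j)$.

Note that $\operatorname{ind}_1(G)=\operatorname{val}(G)$. The main result of this section relates the primal problem to shared randomness and the dual problem to independent randomness.

**Theorem 2.2 (Embedding).** Given a game $G$, a rational $c\in(0,1]$ and an integer $B\ge2$, one can construct a scalar instance and a number $\Lambda>0$ such that

1. $J_P\ge\frac15\Lambda\operatorname{sh}_c(G)$ and $J_D\ge\frac15\Lambda\operatorname{ind}_c(G)$;
2. $J_D\le4\Lambda\,(\operatorname{ind}_c(G)+2/B)^{1/4}$;
3. $J_P\le4\Lambda\,(\operatorname{val}(G)+2/B)^{1/4}$ and $J_P\le\Lambda\,(2c|T|/|E|+4/B)$.

The running time, the sample size and the magnitudes of all samples are polynomial in $k$, $|\Sigma|$, $B$ and the denominator of $c$.

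In the construction, heavily repeated *source* samples represent vertices, and their displacements represent labels. Selecting a tuple moves the observation onto that of many *decoy* pairs, whose signal values are far away. By independence, moving $\mu$ signal samples and $\mu$ noise samples affects $\mu^2$ sample pairs, whereas each decoy sample is useful in only one pair. Nature can therefore afford to move the sources but not the decoys.

We first encode the labels. Set $L=B|\Sigma|$, $S=6L^3$ and $A=3S^2$. If $(u,a)$ is the $l$-th element of $[B]\times\Sigma$, define
$$\alpha(u,a)=2(l+2Ll^2),\qquad\beta(u,a)=2S\,\alpha(u,a).$$
These are positive even integers, and $\alpha\le S$. A *target* is a triple $\tau=(t,u,v)$ with $t=(i,j,a,b)\in T$ and $u,v\in[B]$. Its *offset* is $o_\tau=\alpha(u,a)+\beta(v,b)\le A$. For fixed $u$ and $v$, the offset determines $(a,b)$.

Nature may use arbitrary real displacements. The next lemma converts them into labelings and is proved in the appendix.

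**Lemma 2.3 (Decoding).** Let $\delta_{iu}$ and $\eta_{jv}$, for $i\in V$, $j\in V'$ and $u,v\in[B]$, be independent real random variables. For each target $\tau=((i,j,a,b),u,v)$ set $h_\tau=\Pr(|\delta_{iu}+\eta_{jv}-o_\tau|<\frac12)$. Then, for every $c\in(0,1]$,
$$\frac1{B^2|E|}\sum_\tau\min\{c,h_\tau\}\le(\operatorname{ind}_c(G)+2/B)^{1/4}.$$

*Proof of Theorem 2.2.* **Construction.** Set $\nu=kB$, and let $\mu$ be $256A^2\nu$ times the denominator of $c$. Define
$$N_0=c\mu^2B^2|T|,\quad N=\mu\nu+N_0,\quad M=8AN,\quad W=8\nu^2M,\quad Z=10N^2W.$$
Assign the values $M,2M,\dots,\nu M$ to the signal sources $s_{iu}$, $(i,u)\in V\times[B]$. Assign the values $\nu M,2\nu M,\dots,\nu^2M$ to the noise sources $s'_{jv}$, $(j,v)\in V'\times[B]$. List each source $\mu$ times. The sums $s_{iu}+s'_{jv}$ are distinct multiples of $M$ in $[M,2\nu^2M]$. Hence the integers
$$y_\tau=s_{iu}+s'_{jv}+o_\tau$$
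are distinct.

Next, assign the indices $l\in[N_0]$ to the targets so that each target receives $c\mu^2$ of them. If $l$ belongs to $\tau$, add the signal decoy $Z+lW+y_\tau$ and the noise decoy $-Z-lW$. These two decoys are *matched*, and their sum is $y_\tau$. Both lists now have length $N$. Finally, choose a rational $\rho\in[\rho_0,2\rho_0]$, where $\rho_0^2=A^2\mu\nu/N\le A^2$, and set
$$\omega=\mu^2B^2|E|/N^2,\qquad\Lambda=\omega Z^2.$$

**Lower bounds.** Given a labeling, move $s_{iu}$ by $\alpha(u,a_i)$ and $s'_{jv}$ by $\beta(v,b_j)$, and leave the decoys in place. The resulting distribution $\mathbb Q$ lies in $\mathbb B$ because $\rho\ge\rho_0$. For each target $\tau=(t,u,v)$, the decoys generate $y_\tau$ with probability $c\mu^2/N^2$ and with $x\ge Z$. If $t$ is selected, the sources also generate $y_\tau$, with probability $\mu^2/N^2$ and with $x\le Z/10$.

Say that $\psi$ *protects* $\tau$ if $\psi(y_\tau)\ge0.55Z$. Since $0.45^2>1/5$, every estimator satisfies
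$$\mathcal R(\psi,\mathbb Q)\ge\frac{\Lambda}{5B^2|E|}\Big(c\,\#\{\text{unprotected targets}\}+\#\{\text{protected targets of selected tuples}\}\Big).\tag{1}$$
Averaging (1) over a random labeling bounds the average risk below by $\Lambda/5$ times the score. This proves the bound on $J_P$. If $(a_i)$ and $(b_j)$ are independent, then the averaged distribution itself lies in $\mathbb B$, which proves the bound on $J_D$.

**Upper bounds.** For a set $\Pi$ of targets, define $\psi_\Pi$ as follows. If $y<-Z$, it returns $0$. If $y\in[0,W/2]$, it returns $Z$ when $|y-y_\tau|<\frac12$ for some $\tau\in\Pi$, and $0$ otherwise. For all other $y$ it returns $Z$. Call the output *correct* if it is $0$ when $\hat x$ is a source and $Z$ when $\hat x$ is a decoy.

Fix $\mathbb Q\in\mathbb B$. Let $\delta_{iu}$ have the conditional law of $\delta$ given $\hat x=s_{iu}$, define $\eta_{jv}$ analogously, and define $h_\tau$ as in Lemma 2.3. By Markov's inequality,
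$$\Pr(|\delta|+|\eta|>M/4)\le64\rho^2/M^2\le4/N^2\le\omega/(2B).$$
Outside this event there are four cases.

- *One sample is a source and the other a decoy.* Then $y<-Z$ if $\hat x$ is the source, and $y>Z$ otherwise. The output is correct.
- *The samples are unmatched decoys.* Then $y>-Z$, and $y$ lies in a translate of $(0,W/2)$ by a non-zero multiple of $W$. The output is correct.
- *The samples are matched decoys.* Each target outside $\Pi$ accounts for probability $c\mu^2/N^2$. For targets in $\Pi$, an error requires $|\delta|\ge\frac14$ or $|\eta|\ge\frac14$. By independence, the other sample is the matching decoy with conditional probability at most $1/N$. These errors thus have total probability at most $32\rho^2/N\le\mu^2/(2N^2)\le\omega/(2B)$.
- *Both samples are sources.* An error requires $|y-y_\tau|<\frac12$ for some $\tau\in\Pi$. As $M/4+A+\frac12<M$, this target belongs to the same two sources. It accounts for probability at most $h_\tau\mu^2/N^2$.

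The output is therefore incorrect with probability at most $\omega(q_\Pi+1/B)$, where
$$q_\Pi=\frac1{B^2|E|}\Big(\sum_{\tau\in\Pi}h_\tau+\sum_{\tau\notin\Pi}c\Big).$$
Every signal sample is within $NW$ of its correct output, and $2(NW+\rho)^2\le8N^2W^2\le\Lambda/B$. Hence
$$\mathcal R(\psi_\Pi,\mathbb Q)\le2Z^2\omega(q_\Pi+1/B)+2(NW+\rho)^2\le2\Lambda(q_\Pi+2/B).\tag{2}$$

Choosing $\Pi=\{\tau:h_\tau\le c\}$ and applying Lemma 2.3 proves assertion 2, because $2/B\le(2/B)^{1/4}$. For assertion 3, the set $\Pi$ must not depend on $\mathbb Q$. Taking all targets and applying Lemma 2.3 with capacity $1$ gives the first bound. Taking $\Pi=\emptyset$ gives the second. ∎

## 3. Duality Gap and Inapproximability

The simplest coordination game already rules out approximate equilibria.

**Theorem 3.1 (Polynomial duality gap).** There exist $\gamma>0$ and scalar instances with arbitrarily large sample size $N$ such that $J_P>0$ and $J_P\ge N^\gamma J_D$.

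*Proof of Theorem 3.1.* Let $G$ have one edge and alphabet $[K]$, and let it accept exactly the pairs of equal labels. Set $c=1/K$ and $B=K$. A shared uniform label shows that $\operatorname{sh}_c(G)=1$. Independent labels with distributions $p$ and $q$ have score
$$\sum_a\min\{1/K,p_aq_a\}\le\sum_a\sqrt{p_aq_a/K}\le K^{-1/2}.$$
Theorem 2.2 yields $J_P\ge\Lambda/5$ and $J_D\le4\Lambda(3K^{-1/2})^{1/4}$. Thus $J_P\ge K^{1/8}J_D/27$, while $K\le N\le K^{O(1)}$. ∎

For the complexity results we use the PCP theorem together with parallel repetition. Adding isolated vertices ensures that $|V|=|V'|$.

**Proposition 3.2 (Hardness of two-prover games [1, 15]; see also [6, § 2]).** For $s\in(0,\frac12]$, a 3-CNF formula of size $\ell$ can be transformed in time $\ell^{O(\log(1/s))}$ into a game $G$ with $|\Sigma|\le s^{-O(1)}$. This game has $\operatorname{val}(G)=1$ if the formula is satisfiable, and $\operatorname{val}(G)\le s$ otherwise.

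A good estimator could conceivably be easy to compute even though its risk is not. The second assertion below excludes this possibility.

**Theorem 3.3 (Inapproximability).** Fix $K\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs either of the following tasks on all scalar instances.

1. Compute a number $J$ with $J_D/K\le J\le KJ_P$.
2. Given also an integer $y$, compute $\psi(y)$, where $\psi$ depends only on the instance and satisfies $\sup_{\mathbb Q\in\mathbb B}\mathcal R(\psi,\mathbb Q)\le KJ_P$.

Unless NP has quasi-polynomial-time algorithms, the same holds for $K=2^{(\log N)^{1-\varepsilon}}$ and any fixed $\varepsilon\in(0,1)$.

*Proof of Theorem 3.3.* We may assume that $K$ is a large integer. Apply Proposition 3.2 with $s=K^{-12}/3$, and set $B=3K^{12}$. If the formula is unsatisfiable, Theorem 2.2 gives
$$J_P\le4\Lambda/K^3\tag{3}$$
for every capacity $c$. This remains true after deleting accepted tuples. If the formula is satisfiable and $c=1$, then $J_D\ge\Lambda/5$. For $K>20$, the number $J$ distinguishes these cases, which proves the first assertion.

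Now suppose that an algorithm performs the second task. Set $\lambda=80/K^2$ and repeat the following steps.

- If $|T|<|E|/2$, report "unsatisfiable".
- Otherwise, build the instance with $c=\lambda|E|/|T|\le1$, and evaluate $\psi$ at every $y_\tau$. Let $T'$ contain the tuples for which at least half of the $B^2$ targets are unprotected.
- If $|T'|>|T|/2$, report "satisfiable". Otherwise, replace $T$ with $T'$.

Initially $|T|\le|E||\Sigma|^2$, so the procedure stops after $O(\log K)$ rounds.

If the formula is unsatisfiable, then (1) and (3) imply in every round that
$$\frac{\Lambda\lambda|T'|}{10|T|}\le KJ_P\le\frac{4\Lambda}{K^2}.$$
Hence $|T'|\le|T|/2$, and the procedure never reports "satisfiable".

If the formula is satisfiable, fix a labeling that selects $|E|$ of the original tuples. Suppose that $d$ of them are deleted in some round. More than half of the targets of each deleted tuple are protected. By (1) and the last bound of Theorem 2.2,
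$$\frac{\Lambda d}{10|E|}\le KJ_P\le K\Lambda(2\lambda+4/B)\le3K\Lambda\lambda.$$
Thus $d\le2400|E|/K$. For large $K$, fewer than $|E|/2$ selected tuples are deleted over all rounds, and the procedure never reports "unsatisfiable". It therefore decides satisfiability.

For the last claim, run the same reductions with $\log K=\lceil(\log\ell)^C\rceil$, where $C>1/\varepsilon$. They take quasi-polynomial time, and $\log N=O((\log\ell)^{C+1})$. Hence $2^{(\log N)^{1-\varepsilon}}\le K$ for large $\ell$. ∎

**Remark 3.4 (Fixed means).** Multiply the signal and noise displacements used in (1) by independent random signs. The nominal means are then preserved, and (1) holds with $20$ in place of $5$. The upper bounds are unaffected. After adjusting constants, Theorems 3.1 and 3.3 therefore remain valid if nature must keep the nominal means.

The independence constraint is responsible for this intractability. Without it, Lipschitz regression is nearly optimal.

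**Proposition 3.5 (Tractability without independence).** For a scalar instance with $\rho>0$, set $\hat y=\hat x+\hat w$, and let $\psi$ minimize
$$\|\hat x-\psi(\hat y)\|_2+2\rho\operatorname{Lip}(\psi).\tag{4}$$
Then $\sup_{\mathbb Q\in\mathbb C}\mathcal R(\psi,\mathbb Q)\le25J_C$.

By linear interpolation, (4) is a second-order cone program in the values of $\psi$ at the at most $N^2$ nominal observations.

*Proof of Proposition 3.5.* Let $\phi$ be any estimator whose worst-case risk over $\mathbb C$ is $r^2<\infty$. The perturbations $(\delta,\eta)=\pm(\rho,-\rho)$ show that $r\ge\rho$. Thus $\|\hat x-\phi(\hat y+\Delta)\|_2\le2r$ whenever $\|\Delta\|_2\le2\rho$. Set $L=r/\rho$. Thinning shows that, for every square-integrable $\Delta$,
$$\|\hat x-\phi(\hat y+\Delta)\|_2^2\le\max\{4r^2,L^2\|\Delta\|_2^2\}.$$
For each of the $N^2$ nominal pairs $(x_k,y_k)$, define $s_k\ge0$ through
$$s_k^2=\sup_{d\in\mathbb R}\big[(x_k-\phi(y_k+d))^2-L^2d^2\big].$$
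By the preceding bound, the average of the $s_k^2$ is at most $4r^2$. Evaluating $\phi$ at the midpoint of $y_k$ and $y_l$ gives $|x_k-x_l|\le s_k+s_l+L|y_k-y_l|$.

Following McShane [10], consider $y\mapsto\min_l(x_l+s_l+L|y-y_l|)$. This function is $L$-Lipschitz and lies within $s_k$ of $x_k$ at $y_k$. The minimum of (4) is therefore at most $4r$. By the triangle inequality, the square root of the worst-case risk of a minimizer is at most $4r+\rho\le5r$. ∎

## 4. Normal Nominal Noise with General Observation Matrices

The preceding instances use a highly structured noise distribution. For general $H$, a non-normal prior suffices to produce both obstructions.

**Theorem 4.1 (Duality gap under normal noise).** There is a constant $c_0>0$ with the following property. For every $n\ge4$ there exist an invertible diagonal $H\in\mathbb R^{n\times n}$, an empirical prior and radii such that $J_P>0$ and $J_P\ge c_0\sqrt n\,J_D$ whenever $\widehat{\mathbb P}_w=\mathcal N(0,\sigma^2I_n)$ with $n\sigma^2\le1$.

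*Proof of Theorem 4.1.* Set $K=n-2$, write $x=(x',x'',\bar x)\in\mathbb R\times\mathbb R\times\mathbb R^K$, and split $y$, $w$ and $\delta$ in the same way. Let $H=\operatorname{diag}(1,K,K^{-1}I_K)$, $\rho_x=K^{-1/2}$ and $\rho_w=2$. Number the unordered pairs in $[K]$ by distinct integers $\iota_{\{a,b\}}$. The prior is uniform on the atoms
$$x^{(a,b)}=\big(K\iota_{\{a,b\}},\ \mathbf 1_{a<b},\ Ke_a\big),\qquad a\ne b.$$

For each $b\in[K]$, nature can set $w=(0,0,e_b)$ and move $x''$ to $\frac12$ in all atoms $x^{(a,b)}$, $a\neq b$. Average these $K$ feasible distributions. The observation $(K\iota_{\{a,b\}},K/2,e_a+e_b)$ is then generated equally often by $\bar x=Ke_a$ and by $\bar x=Ke_b$. Such observations have total probability $1/K$. Hence $J_P\ge K/2$.

To bound $J_D$, fix $\mathbb Q\in\mathbb B$, and note that $\mathbb E\|w\|^2\le9$. The probabilities
$$p_a=\Pr(|\bar w_a|>\tfrac14),\qquad\lambda_{ab}=\Pr\big(|\delta''|>\tfrac14\,\big|\,\hat x=x^{(a,b)}\big)$$
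satisfy $\sum_ap_a\le144$ and $\sum_{a\ne b}\lambda_{ab}\le16K$. Call $a$ *heavy* if $p_a>K^{-1/2}$. There are at most $144\sqrt K$ heavy indices.

Except with probability $O(K^{-2})$, both $\|\delta\|$ and $\|w\|$ are at most $K/8$, and we work on this event. Rounding $y'/K$ identifies the unordered pair. Rounding $y''/K$ yields a *reported* order, which is correct unless $|\delta''|>\frac14$. Moreover, $\|\bar y-e_a-\bar w\|\le\frac18$ if the true atom is $x^{(a,b)}$. We guess the first index of the atom as follows.

If the pair contains a heavy index, fix one, call it $b$, and guess the other index $a$ exactly when $\bar y_a\ge\frac12$. For either atom of the pair, the error probability is at most $p_a$. These probabilities sum to $O(\sqrt K)$.

If neither index is heavy and $(a,b)$ is reported, guess $a$ unless
$$\bar y_a<\tfrac12,\qquad\bar y_b\ge\tfrac12,\qquad\|\bar y\|\le K^{1/4}+2,$$
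in which case guess $b$. Two errors are possible.

- *A correct report is overruled.* This requires $|\bar w_a|,|\bar w_b|>\frac14$ and $\|\bar w\|\le5K^{1/4}$. Summed over $(a,b)$, the probabilities are at most $\mathbb E\big[(16\|\bar w\|^2)^2\,\mathbf 1_{\|\bar w\|\le5K^{1/4}}\big]=O(\sqrt K)$.
- *A false report is not overruled.* This requires $|\delta''|>\frac14$ together with $|\bar w_a|>\frac14$, $|\bar w_b|>\frac14$ or $\|\bar w\|>K^{1/4}$. By independence, the probability is at most $11\lambda_{ab}K^{-1/2}$ for the true atom $x^{(a,b)}$. These terms also sum to $O(\sqrt K)$.

There are $K(K-1)$ atoms, so the guess $\hat a$ is wrong with probability $O(K^{-3/2})$. The estimator $(y',y''/K,Ke_{\hat a})$ has risk $O(1+K^2\cdot K^{-3/2})$. Thus $J_D=O(\sqrt K)$. ∎

In the next result $\mathbb B$ is convex, and the prior is a finite mixture of possibly degenerate normal distributions.

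**Theorem 4.2 (Inapproximability under normal noise).** For every $K\ge1$ it is NP-hard to compute a number in $[J_D/K,KJ_P]$, even if $\rho_x=0$, the nominal noise is white and normal, $H$ deletes one coordinate, and the prior is a finite normal mixture.

*Proof of Theorem 4.2.* Take $G$ from Proposition 3.2 with $s=1/S$, where $S$ is a large integer, and identify $\Sigma$ with $[|\Sigma|]$. Set
$$R=2k|\Sigma|,\qquad p=(SR|\Sigma|)^{-2},\qquad Z=SR,\qquad\rho_w=3R\sqrt p.$$
Let $x=(z,x',x_0,(x_v)_{v\in V\cup V'})$, and let $H$ delete $z$. Choose centered white normal nominal noise with $\|\hat w\|_2\le R\sqrt p$. Every feasible noise then satisfies $\mathbb E\|w\|^2\le16pR^2$.

The prior draws an edge $e=(i,j)$ uniformly and sets $x'=SR\,\iota_e$, where the $\iota_e$ are distinct integers. The coordinates $x_v$ with $v\notin\{i,j\}$ are independent $\mathcal N(0,R^2)$ variables. For each accepted tuple $(i,j,a,b)$, the vector $(z,x_0,x_i,x_j)$ equals $(Z,R,a,b)$ with probability $p$. With the remaining probability, which is at least $\frac12$, it equals $0$.

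Suppose that $\operatorname{val}(G)=1$. With probability $p$, let $w'=0$, let $w_0=R$, and let $(w_v)$ be an optimal labeling. Otherwise, let $w=0$. This noise is feasible because the labeling has norm at most $R$. Given $e$, consider two events: $z=0$ with $w\ne0$, and the selected tuple with $w=0$. Each has probability at least $p/2$, and they produce the same $(y',y_0,y_i,y_j)$. The remaining coordinates are normal with covariance $R^2I$ and with means at most $R$ apart, so their laws have total variation distance below $\frac12$. Therefore $J_D\ge\frac p4\cdot\frac{Z^2}2$.

Suppose instead that $\operatorname{val}(G)\le1/S$. Estimate the observed coordinates by $y$, and read the edge by rounding $y'/(SR)$. Estimate $z$ by $Z$ if $y_0\ge R/2$ and the rounded pair $(y_i,y_j)$ is accepted on that edge, and by $0$ otherwise. There are three sources of error in $z$.

- The edge is misread. This has probability at most $64p/S^2$.
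- We have $z=0$ and $w_0\ge R/2$, and the rounded noise selects a tuple on $e$. As $e$ is independent of $w$, this has probability at most $64p\operatorname{val}(G)$.
- We have $z=Z$ and $\|w\|\ge\frac12$. This has probability at most $p|\Sigma|^2\cdot64pR^2=64p/S^2$.

Hence $J_P\le192pZ^2/S+16pR^2\le208pZ^2/S$. Taking $S>1664K^2$ separates the two cases. ∎

## 5. Approximate Nash Equilibria for Well-Conditioned Models

We now allow an arbitrary prior and assume that $H=I_n$. The nominal noise is $\hat w=\sigma\xi$, where $\xi$ has density $e^{-U}$ for a twice continuously differentiable $U$ with
$$I_n\preceq\nabla^2U\preceq\kappa I_n.$$
White normal noise has $\kappa=1$. Set $\rho=\rho_x+\rho_w$, $s_x=\|\hat x-\mathbb E\hat x\|_2$ and $s_w=\|\hat w-\mathbb E\hat w\|_2$. Denote the nominal Bayes risk by
$$\operatorname{mmse}(\sigma)=\|\hat x-\mathbb E[\hat x\mid\hat x+\sigma\xi]\|_2^2.$$

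For $\theta\in[0,1]$, let $\psi_\theta(y)$ be the mean of the *power posterior*
$$\pi_\theta(\mathrm dz\mid y)\ \propto\ e^{-\theta U((y-z)/\sigma)}\,\widehat{\mathbb P}_x(\mathrm dz).$$
Thus $\psi_0$ is the prior mean and $\psi_1$ is the Bayesian estimator. Let $\Psi$ contain all $\psi_\theta$ and the estimator $y\mapsto y-\mathbb E\hat w$.

The key observation is that the power posterior of a perturbed observation is a reweighting of the exact posterior at a higher noise level, and that the weights favor points near the true signal.

**Lemma 5.1 (Tempering).** For every $\theta\in(0,1)$ and $\mathbb Q\in\mathbb C$,
$$\mathcal R(\psi_\theta,\mathbb Q)^{1/2}\le\sqrt\kappa\,\Big(\sqrt{2\operatorname{mmse}(\sigma/\theta)}+\frac{3\rho}{1-\theta}\Big).$$
In particular, $\operatorname{mmse}(\sigma')\le2\kappa\operatorname{mmse}(\sigma)$ whenever $\sigma'\le\sigma$.

*Proof of Lemma 5.1.* Write $y=\hat x+\sigma\xi+\Delta$ with $\Delta=\delta+\eta$, and fix a realization. The exact posterior given the noisier observation $y^\circ=\hat x+(\sigma/\theta)\xi$ is
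$$\pi(\mathrm dz)\ \propto\ e^{-U(\xi+\theta(\hat x-z)/\sigma)}\,\widehat{\mathbb P}_x(\mathrm dz).$$
Define
$$a=\frac{y-z}\sigma,\qquad b=\xi-\frac{\theta\Delta}{(1-\theta)\sigma},\qquad z_0=\hat x+\frac\Delta{1-\theta}.$$
Then $\theta a+(1-\theta)b=\xi+\theta(\hat x-z)/\sigma$ and $a-b=(z_0-z)/\sigma$. Since $b$ does not depend on $z$, we have $\pi_\theta(\mathrm dz\mid y)\propto e^{-\Gamma(z)}\pi(\mathrm dz)$, where
$$\Gamma(z)=\theta U(a)+(1-\theta)U(b)-U(\theta a+(1-\theta)b).$$
The Hessian bounds imply
$$\frac{\theta(1-\theta)}{2\sigma^2}\|z-z_0\|^2\le\Gamma(z)\le\kappa\,\frac{\theta(1-\theta)}{2\sigma^2}\|z-z_0\|^2.$$
The variables $\Gamma$ and $e^{-\Gamma}$ have non-positive covariance under $\pi$, so $\int\Gamma\,\mathrm d\pi_\theta\le\int\Gamma\,\mathrm d\pi$. Together with Jensen's inequality, this gives
$$\|\psi_\theta(y)-z_0\|^2\le\kappa\int\|z-z_0\|^2\,\pi(\mathrm dz).$$

Draw $x^\circ$ from $\pi$ with fresh randomness. Given $y^\circ$, the vectors $x^\circ$ and $\hat x$ are independent and identically distributed. Hence $\|x^\circ-\hat x\|_2^2=2\operatorname{mmse}(\sigma/\theta)$, and
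$$\|\psi_\theta(y)-z_0\|_2\le\sqrt\kappa\,\Big(\sqrt{2\operatorname{mmse}(\sigma/\theta)}+\frac\rho{1-\theta}\Big).$$
The first claim follows from $\|z_0-x\|_2\le\rho/(1-\theta)+\rho_x$. The second follows by applying the first at noise level $\sigma'$ with $\rho=0$. ∎

For lower bounds we let the signal imitate the noise, or conversely. This is the symmetrization argument familiar from arbitrarily varying channels [4]. Define
$$J_0=\max\Big\{\operatorname{mmse}(\sigma),\ \tfrac12\min\{\rho_x,s_w+\rho_w\}^2,\ \tfrac12\min\{\rho_w,s_x+\rho_x\}^2\Big\}.$$

**Lemma 5.2 (Imitation).** There is an explicit $\mathbb Q^\star\in\mathbb B$ with $\inf_\psi\mathcal R(\psi,\mathbb Q^\star)\ge J_0$.

*Proof of Lemma 5.2.* The nominal distribution attains the first term.

For the second term, dilate $\hat w$ about its mean to obtain a feasible $w$ with $\|w-\mathbb Ew\|_2=d$, where $d=s_w+\rho_w$. Let $\delta$ be an independent copy of $w-\mathbb Ew$, thinned with probability $p=\min\{1,\rho_x^2/d^2\}$. Reveal $\hat x$ and the thinning variable to the statistician. With probability $p$, she must estimate one of two independent and identically distributed vectors from their sum. By symmetry, half of the sum is optimal, with risk $d^2/2$. The Bayes risk is thus at least $pd^2/2$.

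Estimating $x$ is equivalent to estimating $w=y-x$, so the third term follows by exchanging roles. If $s_x=0$, replace the dilation with a random shift $\pm\rho_xe_1$. ∎

**Theorem 5.3 (Approximate Nash equilibrium).** Fix the prior, the potential $U$, the radii and $\varepsilon\in(0,1]$. There is a set $\mathcal S\subseteq(0,\infty)$ with $\int_{\mathcal S}\mathrm d\sigma/\sigma\le\varepsilon$ such that, for every $\sigma\notin\mathcal S$, some $\psi^\star\in\Psi$ satisfies
$$J_0\le J_D\le J_P\le J_C\le\sup_{\mathbb Q\in\mathbb C}\mathcal R(\psi^\star,\mathbb Q)\le\frac{800\kappa^2}{\varepsilon^2}\,J_0.$$
In particular, $(\psi^\star,\mathbb Q^\star)$ is an $800\kappa^2\varepsilon^{-2}$-approximate Nash equilibrium.

*Proof of Theorem 5.3.* Only the last inequality requires proof. If $\rho=0$, take $\psi_1$. If $\rho_x\ge s_w+\rho_w$, the estimator $y-\mathbb E\hat w$ has worst-case risk at most $(s_w+\rho_w)^2\le2J_0$. If $\rho_w\ge s_x+\rho_x$, the estimator $\psi_0$ has worst-case risk at most $(s_x+\rho_x)^2\le2J_0$. In all remaining cases,
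$$\rho>0\qquad\text{and}\qquad\rho_x,\rho_w\le\sqrt{2J_0}.\tag{5}$$

The function $g(\sigma)=\sup_{\sigma'\le\sigma}\operatorname{mmse}(\sigma')^{1/2}$ is non-decreasing, and $g(\sigma)\le\sqrt{2\kappa J_0}$ by Lemma 5.1. For $k\ge0$ set
$$\sigma_k=\sup\{\sigma:g(\sigma)\le2^k\rho\},\qquad\varepsilon_k=2^{-k-1}\varepsilon,$$
with $\sup\emptyset=0$. Let $\mathcal S$ be the union of the intervals $[e^{-\varepsilon_k}\sigma_k,\sigma_k]$ over all $k$ with $0<\sigma_k<\infty$. Its logarithmic measure is at most $\varepsilon$.

Fix $\sigma\notin\mathcal S$, and let $k$ be minimal with $g(\sigma)\le2^k\rho$. Then
$$2^k\rho\le\max\{\rho,2g(\sigma)\}\le2\sqrt{2\kappa J_0}.$$
For $\theta=e^{-\varepsilon_k}$ we have $\sigma/\theta<\sigma_k$, and hence $g(\sigma/\theta)\le2^k\rho$. Moreover, $1-\theta\ge3\varepsilon_k/4$. By Lemma 5.1, the square root of the worst-case risk of $\psi_\theta$ is at most
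$$\sqrt\kappa\,\big(\sqrt2+8/\varepsilon\big)\,2^k\rho\le20\sqrt2\,\kappa\,\varepsilon^{-1}\sqrt{J_0}.$$
This proves the claim. ∎

For the coupled problem, tempering is optimal up to a constant at every noise level.

**Theorem 5.4 (Near-optimality of power posteriors).** For every prior, every noise level and all radii, some $\psi\in\Psi$ satisfies $\sup_{\mathbb Q\in\mathbb C}\mathcal R(\psi,\mathbb Q)\le160\kappa J_C$.

*Proof of Theorem 5.4.* As before, we may assume (5). Then $0<\rho<3\sqrt{J_C}$, so there is $\theta\in(0,1)$ with $\rho/(1-\theta)=3\sqrt{J_C}$. Set
$$y^\circ=\hat x+(\sigma/\theta)\xi,\qquad e=\hat x-\mathbb E[\hat x\mid y^\circ],\qquad r=\|e\|_2.$$
Let $\Delta$ be $-(1-\theta)e$, thinned with probability $p=\min\{1,9J_C/r^2\}$. Then $\|\Delta\|_2\le\rho$, so $\delta=\rho_x\Delta/\rho$ and $\eta=\rho_w\Delta/\rho$ define a member of $\mathbb C$.

When the perturbation is active, the observation
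$$y=\theta y^\circ+(1-\theta)\,\mathbb E[\hat x\mid y^\circ]$$
is a function of $y^\circ$. Every estimator therefore satisfies $\|\hat x-\psi(y)\|_2^2\ge pr^2$. Consequently,
$$\min\{r,3\sqrt{J_C}\}\le\sqrt{J_C}+\rho_x\le(1+\sqrt2)\sqrt{J_C},$$
which forces $r\le(1+\sqrt2)\sqrt{J_C}$. Since $r^2=\operatorname{mmse}(\sigma/\theta)$, Lemma 5.1 bounds the worst-case risk of $\psi_\theta$ by $(11+\sqrt2)^2\kappa J_C\le160\kappa J_C$. ∎

**Remark 5.5 (Invertible observation matrices).** Let $H$ be invertible with singular values in $[h,\chi h]$. Denote by $J'_C$ and $J'_D$ the values for estimating $Hx$ with radii $\chi h\rho_x$ and $\rho_w$. Applying $H^{-1}$ to an estimator gives $J_C\le h^{-2}J'_C$. Thinning the signal perturbation with probability $\chi^{-2}$ gives $J_D\ge\chi^{-4}h^{-2}J'_D$. By Theorem 5.3,
$$J_C\le800\,\chi^4\kappa^2\varepsilon^{-2}J_D$$
outside a set of noise levels of logarithmic measure $\varepsilon$. Theorem 4.1 shows that a polynomial dependence on $\chi$ is unavoidable.

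## Appendix A. Auxiliary Results

The decoding argument combines a variant of the Erdős–Turán construction of Sidon sets [5] with the standard Cauchy–Schw
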